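# THE WORST CASE OF THE SIMPLEX METHOD FOR LINEAR MULTIPLE OBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

For programs with $n$ nonnegative variables, $n-d$ independent equations and $k$ criteria, the number of extreme points met by the multiple-objective simplex method is compared with McMullen's upper bound $U(n,d)$. If $n/d^2\to\infty$, a sequence of pivots, each improving every criterion, can pass through $(1-o(1))U(n,d)$ extreme points. This settles Klee's monotone upper bound problem asymptotically in every fixed dimension. If also $k/\sqrt d\to\infty$, there can be $(1-o(1))U(n,d)$ efficient extreme points, each the unique optimum for some positive weights. For fixed $k$, the largest number of such points is $O(1.612^n)$; it is $\Omega(1.447^n)$ for $k=5$, and $\Omega(1.553^n)$ for large $k$.

## 1. Introduction

Consider the region $S=\{x\in\mathbf R^n: Ax=b,\ x\ge0\}$, where $A$ has $m$ independent rows, $1\le m<n$, and put $d=n-m$. The rows of a $k\times n$ matrix $C$ are criteria to be maximized. A point of $S$ is *efficient* if no point of $S$ is as good in every criterion and better in one. For $p\in\mathbf R^k$, let $(\mathrm L_p)$ denote the program $\max\{p^{\mathrm T}Cx: x\in S\}$.

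The algorithm of Evans and Steuer [3] finds a feasible basis (Phase 1), pivots to an efficient extreme point (Phase 2), and then lists all such points (Phase 3). They measured Phase 2 on random problems. We ask how many extreme points Phases 2 and 3 can meet in the worst case, and how far a small number of criteria limits this number.

Ties must be discounted, since $C=0$ makes every feasible point efficient.

**Definition 1.1.** A point of $S$ is a *strict efficient extreme point* if it is the unique solution of $(\mathrm L_p)$ for some $p>0$. The largest possible number of these points is $N_k(n,d)$.

Such points are efficient and extreme, and their criterion vectors are distinct extreme points of $CS$. Thus a lower bound on $N_k$ applies also to methods which work in criterion space.

McMullen's theorem [8] states that a $d$-polytope with at most $n$ facets has at most $U(n,d)$ vertices, where
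$$U(n,2r)=\frac n{n-r}\binom{n-r}{r},\qquad U(n,2r+1)=2\binom{n-r-1}{r}.$$
The same holds with vertices and facets interchanged.

We also need the Delannoy number $D(r,s)=\sum_l2^l\binom rl\binom sl$. It counts the paths from $(0,0)$ to $(r,s)$ with steps $(1,0)$, $(0,1)$, $(1,1)$.

**Theorem 1.2.** *If $d=2r$, $m=2s$ and $k\ge3$, then*
$$N_k(n,d)\ge\Bigl(1-\frac{24\min(d,m)}{(k-2)^2}\Bigr)D(r,s).$$

**Corollary 1.3.** *If $d\ge2$ and $k\ge4$, then*
$$\Bigl(1-\frac{2d^2}{n}-\frac{24d}{(k-3)^2}\Bigr)U(n,d)\le N_k(n,d)\le U(n,d).$$

For large $n$, therefore, $O(\sqrt d)$ criteria can produce 99 percent of the largest number of extreme points that any region of this size possesses. The next result concerns a fixed number of criteria.

**Theorem 1.4.** *Let $k\ge2$ and $\lambda_k=\cos(\pi/k)+\sqrt{1+\cos^2(\pi/k)}$. If $4$ divides $n$, then*
$$N_k(n,n/2)\ge k^{-1}\sin^2(\pi/k)\,\lambda_k^{n/2}.$$
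*If $k\le n/2$, then for every $d$*
$$N_k(n,d)\le2\binom n{k-1}(4/3)^{k/2}(27/4)^{n/4}.$$

Here $\lambda_5^{1/2}>1.447$, $\ \lim\lambda_k^{1/2}=(1+\sqrt2)^{1/2}>1.553$, and $(27/4)^{1/4}<1.612$. For Phase 2 no condition on $k$ is needed.

**Theorem 1.5.** *Let $k\ge1$, $d\ge2$ and $n>2d^2$. There is a bounded nondegenerate problem with a path through at least $(1-2d^2/n)\,U(n,d)$ extreme points along which every pivot strictly increases all $k$ criteria. In particular, no point before the last is efficient.*

For two criteria, the examples of Murty [9] and Goldfarb [4] give about $2^{n/2}$ points. The deformed products of Amenta and Ziegler [1] give the order $n^r$ for fixed $d=2r$. Ziegler [14] projects a deformed product of $r$ even polygons to four dimensions without losing a vertex; Sanyal and Ziegler [13] give extensions and obstructions. For large $n$, however, a product of $r$ polygons has at most about $r!/r^r$ times $U(n,d)$ vertices, an exponentially small fraction. For recent upper bounds on special regions, see [15].

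With $k=1$, Theorem 1.5 concerns the question of Klee [5] whether an increasing path can have $U(n,d)$ vertices. The order $n^{\lfloor d/2\rfloor}$ is known [1, 6], with smaller leading constants. The bound is attained for $d=4$ (Pfeifle [11]), but not for $d=6$, $n=9$ (Pfeifle and Ziegler [12]). We know of no earlier proof that it is asymptotically attained in every dimension.

The family of index sets used for Theorem 1.2, and the two orderings attached to it, are due to Bihan, Santos and Spaenlehauer [2], who used them to construct polynomial systems with many positive roots. In their setting two unrelated matrices are available. In ours, one matrix must provide both feasibility and efficiency, and the main point is that this costs few criteria.

Section 2 gives the upper bounds. Section 3 shows how two matrices can be combined into one. Section 4 treats Phase 3, and Section 5 treats Phase 2.

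## 2. Upper bounds

**Lemma 2.1.** *We have $N_k(n,d)\le U(n,d)$. If $k\le d$, then also*
$$N_k(n,d)\le\binom{m+k-1}{k-1}U(n,m+k-1).$$

**Proof.** Let $x^1,\dots,x^N$ be strict efficient extreme points, with weights $p^1,\dots,p^N$. We first pass to data in general position.

A unique optimum of a linear program survives a small change of the objective. We may therefore perturb $C$ so that no nonbasic reduced cost vanishes, for any basis and any $p^i$. Next replace $b$ by $b+A(\varepsilon,\dots,\varepsilon^n)^{\mathrm T}$. For small $\varepsilon>0$ the problem is feasible and nondegenerate, and each $(\mathrm L_{p^i})$ has an optimal basis $B^i$. This basis is also optimal for $\varepsilon=0$, so it represents $x^i$. Hence the $B^i$ are distinct. Their optimality is expressed by strict inequalities, and persists when $A,b,C$ are perturbed into general position.

The set $\{x\ge0: Ax\in\mathbf Rb,\ \sum x_j=1\}$ is now a $d$-polytope with at most $n$ facets. The $B^i$ give distinct vertices of it, which proves the first bound.

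For the second, let $v_j\in\mathbf R^{m+k}$ consist of the $j$th columns of $A$ and $C$. The reduced costs for $B^i$ define a linear functional which is zero at $v_j$ for $j\in B^i$ and positive at the other $v_j$. The former vectors are independent, so the cone generated by all the $v_j$ is pointed. Its cross-section is a simplicial $(m+k-1)$-polytope with at most $n$ vertices, and each $B^i$ indexes a face with $m$ vertices. There are at most $U(n,m+k-1)$ facets, each containing $\binom{m+k-1}{m}$ such faces. ∎

Expansion of $(1+\frac12)^{n-r}$ gives $\binom{n-r}r\le(3/2)^n(4/3)^r$. Thus
$$U(n,j)\le2(3/2)^n(4/3)^{j/2}.$$
The upper bound of Theorem 1.4 follows from the first part of Lemma 2.1 if $d\le n/2$, and from the second part otherwise.

The following estimate will be used for both phases.

**Lemma 2.2.** *Let $d\ge2$, $n>2d^2$ and $r=\lfloor d/2\rfloor$. Choose the integer $s$ with $2(r+s)\in\{n-4,n-3\}$. Then $s\ge r$ and*
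$$2^{d-2r}\cdot2^r\binom sr\ge(1-2d^2/n)\,U(n,d).$$

**Proof.** We have $2s\ge8r^2-2r-3\ge2r$. Also
$$r!\,2^r\binom sr=\prod_{j=0}^{r-1}(2s-2j)\ge(n-4r-2)^r\ge\Bigl(1-\frac{r(4r+2)}n\Bigr)n^r.$$
Finally, $r(4r+2)\le2d^2$ and $U(n,d)\le2^{d-2r}n^r/r!$. ∎

## 3. Separating feasibility from efficiency

Our examples are written as inequalities. Given an $n\times(d+1)$ matrix $M$ with columns numbered $0,\dots,d$, put
$$f_i(z)=M_{i0}+\sum_{j=1}^dM_{ij}z_j,\qquad z\in\mathbf R^d .$$
If columns $1,\dots,d$ are independent, the substitution $x_i=f_i(z)$ identifies $\{z: f_i(z)\ge0\text{ for all }i\}$ with a region $S$ having $n-d$ equations. Linear functions of $z$ become linear functions of $x$, up to constants.

Write $M_I[a,c]$ for the submatrix with rows $I$, in increasing order, and columns $a,\dots,c$. A set $I$ of $d$ rows will be called *feasible for $M$* if $M_I[1,d]$ is nonsingular and the common zero $z^I$ of the $f_i$, $i\in I$, satisfies $f_u(z^I)>0$ for all $u\notin I$. It is then the nonbasic set of a nondegenerate extreme point. For $u\notin I$, column operations give
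$$f_u(z^I)=(-1)^{|\{i\in I:\ i<u\}|}\ \frac{\det M_{I\cup\{u\}}[0,d]}{\det M_I[1,d]}.\tag{3.1}$$

Signs of minors will be found by the following device, familiar from unions of oriented matroids [7].

**Lemma 3.1.** *Let a square matrix have entries $\gamma_{ij}T^{\alpha_ij}$, where $\alpha_1\le\alpha_2\le\cdots$ and $j$ runs through consecutive integers. Divide $(\gamma_{ij})$ into blocks, with square diagonal blocks, according to the runs of equal $\alpha_i$. If the determinants of the diagonal blocks have a nonzero product, then for large $T$ the determinant of the matrix has the sign of that product.*

**Proof.** In the expansion of the determinant, the exponent of $T$ is largest exactly for the permutations which preserve the blocks, by the rearrangement inequality. The leading coefficient is therefore the stated product. ∎

The next lemma combines a matrix $P$ which provides feasibility with a matrix $Q$ which provides efficiency. Its scaling argument is related to that of [14], but no product structure is required.

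**Lemma 3.2.** *Let $k\le d$, let $h(1),\dots,h(n)$ be nonnegative integers, and let $P,Q$ be $n\times(d+1)$ matrices with*
$$P_{ij}=0\ \text{ for } j>h(i),\qquad Q_{ij}=0\ \text{ for } j\le\max(k,h(i)).$$
*Suppose that every member $I$ of a nonempty family $\mathcal I$ has these properties:*

(i) *$I$ is feasible for $P$;*

(ii) *each column of $P_I[1,k]$ is nonnegative and nonzero;*

(iii) *the rows of $Q_I[k+1,d]$ positively span $\mathbf R^{d-k}$ (a void condition if $k=d$).*

*Then $N_k(n,d)\ge|\mathcal I|$.*

**Proof.** For a large number $\Lambda$, define
$$M_{ij}=P_{ij}+\Lambda^{2h(i)+1-2j}Q_{ij},$$
and take $-z_1,\dots,-z_k$ as criteria. The exponent is negative wherever $Q_{ij}\ne0$. Hence $M\to P$ as $\Lambda\to\infty$, and each $I\in\mathcal I$ is eventually feasible for $M$.

Now divide row $i$ by $\Lambda^{2h(i)+1}$ and multiply column $j$ by $\Lambda^{2j}$. The entries become
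$$Q_{ij}+\Lambda^{2j-2h(i)-1}P_{ij}.$$
This exponent is negative wherever $P_{ij}\neq0$, so the rescaled matrix tends to $Q$. Positive spanning is preserved by small perturbations and by positive scaling of rows and columns. Thus the rows of $M_I[k+1,d]$ eventually positively span $\mathbf R^{d-k}$. Fix one $\Lambda$ which is large enough for all $I\in\mathcal I$.

Express the negative of the sum of these rows as a nonnegative combination of them. This gives numbers $y_i>0$, $i\in I$, with $\sum_{i\in I}y_iM_{ij}=0$ for $j>k$. Consequently
$$\sum_{i\in I}y_if_i(z)=\text{constant}+\sum_{j=1}^kp_jz_j,\qquad p_j=\sum_{i\in I}y_iP_{ij},$$
and $p>0$ by (ii). On the feasible region the left side is nonnegative, and it vanishes only at $z^I$. So $z^I$ is the unique solution of $(\mathrm L_p)$. Distinct feasible sets $I$ give distinct points. ∎

## 4. Programs with many efficient extreme points

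Let $d=2r$, $m=2s$ and $q=r+s$, so that $n=2q$. Divide the rows into the *groups* $\{2g-1,2g\}$, $1\le g\le q$. A *word* covers the groups from left to right, without overlap, by letters of three kinds:

- O covers one group and selects no row.
- W covers one group and selects both its rows.
- X covers two groups $g,g+1$ and selects the rows $2g$ and $2g+1$.

We consider the words which select exactly $d$ rows. Reading W, O, X as the steps $(1,0)$, $(0,1)$, $(1,1)$ shows that there are $D(r,s)$ of them. A word is determined by its selected set $I$. Let $\nu_I(i)$ be the number of elements of $I$ which are at most $i$.

**Lemma 4.1.** *Let $k\ge2$ and let $a_1,\dots,a_q$ be integers. Then $N_k(n,d)$ is at least the number of words which satisfy*
$$a_g\le\nu_I(2g-2)+1,\qquad a_g\le\nu_I(2g)\le a_g+k-2\qquad(1\le g\le q).\tag{4.1}$$

**Proof.** We may suppose that such a word exists. First let $k<d$. Put $h(i)=a_g+k-2$ for $i$ in group $g$, and let $i^*$ denote the other row of the group of $i$. For large $T$ define
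$$P_{ij}=T^{ij}\quad(0\le j\le h(i)),\qquad Q_{ij}=(-1)^iT^{i^*j}\quad(j>\max(k,h(i))),$$
with all other entries zero. We verify the hypotheses of Lemma 3.2 for a set $I$ satisfying (4.1).

(i) Let $u\notin I$. In $P_I[1,d]$ and in $P_{I\cup\{u\}}[0,d]$, the diagonal entry of row $i$ lies in a column $j\le\nu_I(i)\le h(i)$. Both determinants are therefore positive by Lemma 3.1. Since $I$ is a disjoint union of pairs of consecutive integers, an even number of its elements precede $u$. Feasibility follows from (3.1).

(ii) The matrix $P$ is nonnegative. The largest $i\in I$ has $h(i)\ge d$, so its row is positive.

(iii) List $I$ as $i_1,\dots,i_d$ in increasing order of $i^*$. The groups keep their order, and each letter W or X contributes an even row followed by an odd row. Hence $(-1)^{i_t}=(-1)^{t-1}$.

If $i_t=2g$, then $t=\nu_I(2g-2)+1$. If $i_t=2g-1$, then $t=\nu_I(2g)$. In either case (4.1) gives
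$$h(i_t)\le t+k-2.\tag{4.2}$$
Consider the matrix $(|Q_{ij}|)$ on the rows $i_1,\dots,i_{d-k+1}$, in this order, and the columns $k+1,\dots,d$. When one row is deleted, the diagonal entry of a remaining row $i_t$ lies in column $t+k$ or $t+k-1$. By (4.2) this entry is positive. Lemma 3.1 shows that the minor $\Delta_t$ obtained by deleting $i_t$ is positive for every $t$.

Cramer's rule and the alternation of signs now give $\sum_t\Delta_tQ_{i_tj}=0$ for all $j>k$. These rows have rank $d-k$ and a strictly positive dependence, so they positively span $\mathbf R^{d-k}$.

If $k\ge d$, apply Lemma 3.2 with $d$ criteria, $h\equiv d$, $P_{ij}=T^{ij}$ and $Q=0$. Then repeat a criterion as often as necessary. ∎

It remains to count the words which stay in the band (4.1).

**Proof of Theorem 1.2.** Put $\theta=d/q$, $w=(k-2)/2$ and $a_g=\lfloor\theta g-w\rfloor$. Suppose that
$$|\nu_I(2g)-\theta g|<w\quad\text{for all }g.\tag{4.3}$$
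Then $a_g+1\le\nu_I(2g)\le a_g+k-2$. Since $\nu_I(2g-2)\ge\nu_I(2g)-2$, condition (4.1) holds.

We bound the proportion of words which violate (4.3). The letters W, X, O change $\nu_I(2g)-\theta g$ by $2-\theta$, $2-2\theta$, $-\theta$, respectively, and the changes over a word sum to zero. In the middle of an X this quantity is the mean of its values at the two ends. It is therefore enough to check (4.3) between letters.

Let $V$ be the sum of the squares of the changes. If $d\le m$, then $\theta\le1$. The $r$ letters W and X contribute at most $4r$, and the letters O at most $q\theta^2\le d$. If $d\ge m$, the $s$ letters O and X contribute at most $4s$, and the letters W at most $q(2-\theta)^2\le m$. Thus
$$V\le3\min(d,m).$$

Fix the number of letters of each kind, $L$ in all, and arrange them in random order. We may assume $L\ge2$. Let $Y_j$ be the sum of the first $j$ changes. Given these changes, the next has mean $-Y_j/(L-j)$. Hence $Y_j/(L-j)$, $j<L$, is a martingale. The variance formula for sampling without replacement gives
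$$\mathbf E\,Y_j^2=\frac{j(L-j)}{L(L-1)}\,V.$$
With $J=\lfloor L/2\rfloor$, the maximal inequality for martingales yields
$$\Pr\Bigl\{\max_{1\le j\le J}|Y_j|\ge w\Bigr\}\le\frac{(L-1)^2}{w^2}\cdot\frac{\mathbf E\,Y_J^2}{(L-J)^2}\le\frac V{w^2}.$$
Reversing the word gives the same bound for $j\ge L-J$. Whatever the numbers of letters, (4.3) therefore fails with probability at most $2V/w^2\le24\min(d,m)/(k-2)^2$. Lemma 4.1 completes the proof. ∎

**Proof of Corollary 1.3.** The upper bound is in Lemma 2.1. For the lower bound we may assume that the factor in parentheses is positive.

A new variable fixed at 1 shows that $N_k(n+1,d)\ge N_k(n,d)$. We also have
$$N_{k+1}(n+2,d+1)\ge2N_k(n,d).\tag{4.4}$$
To see this, adjoin a variable $0\le u\le1$, add $u$ to the first criterion, and take $-u$ as a new criterion. Its weight can be chosen to force either $u=0$ or $u=1$.

Take $r,s$ as in Lemma 2.2, and note that $D(r,s)\ge2^r\binom sr$. If $d$ is even, apply Theorem 1.2 with $k$ criteria. If $d$ is odd, apply it with $k-1$ criteria and use (4.4). In either case add variables until there are $n$, and apply Lemma 2.2. ∎

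**Proof of the lower bound in Theorem 1.4.** Here $d=q=n/2$ is even. Take $a_g=g$. Condition (4.1) says that the height $\nu_I(2g)-g$ stays in $\{0,\dots,k-2\}$. The letters W and O change the height by $+1$ and $-1$, while X keeps it constant for two groups. A word selects $d$ rows exactly when it ends at height 0.

Let $H$ be the adjacency matrix of the path on $\{0,\dots,k-2\}$, and define polynomials by
$$\phi_0=1,\qquad\phi_1=\xi,\qquad\phi_g=\xi\phi_{g-1}+\phi_{g-2}.$$
Classifying words by their last letter shows that the required number is $\phi_q(H)_{00}$. The spectral decomposition of $H$ gives
$$\phi_q(H)_{00}=\frac2k\sum_{j=1}^{k-1}\sin^2(j\pi/k)\ \phi_q\bigl(2\cos(j\pi/k)\bigr).$$
Since $q$ is even, $\phi_q$ is an even polynomial with nonnegative coefficients, so every term is nonnegative. For the first term, $2\cos(\pi/k)=\lambda_k-\lambda_k^{-1}$, and therefore
$$\phi_q\bigl(2\cos(\pi/k)\bigr)=\frac{\lambda_k^{q+1}+\lambda_k^{-q-1}}{\lambda_k+\lambda_k^{-1}}\ge\tfrac12\lambda_k^q .$$
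Lemma 4.1 gives the result. ∎

As an illustration, the test problems of [3] have $d=2m$. Let $m\to\infty$ through even values, with $k/\sqrt m\to\infty$ and $k/m\to0$. Theorem 1.2, Lemma 2.1 and Stirling's formula then place $N_k(3m,2m)$ between $3.33^m$ and $3.50^m$, whereas $U(3m,2m)=4^{m+o(m)}$.

## 5. Long paths to the first efficient point

Again let $d=2r$, $q=r+s$ and $n=2q$, now with $s\ge r$. Let $\kappa_0,\kappa_1,\dots$ be the periodic sequence $1,2,3,2,1,2,3,2,\dots$. For large $T$ put
$$M_{2g-1,j}=T^{gj},\qquad M_{2g,j}=\kappa_jT^{gj}\qquad(1\le g\le q,\ 0\le j\le d).$$
Apply Lemma 3.1 to a minor of $M$ on consecutive columns. A group represented by one row contributes a positive factor. A complete group which meets the diagonal in columns $j,j+1$ contributes
$$\kappa_{j+1}-\kappa_j=(-1)^{\lfloor j/2\rfloor}.\tag{5.1}$$
The sign of the minor is the product of these contributions.

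For $1\le l\le r$, define the *$l$th ordering* of the rows to be $1,2,3,4,\dots$ if $l$ is odd, and $2,1,4,3,\dots$ if $l$ is even. (Orderings which change from one pair of coordinates to the next also occur in Padrol's construction of neighborly polytopes [10].) Let $\Pi_l(v)$ be the pair of rows in places $v,v+1$ of the $l$th ordering. Thus $\Pi_l(2g-1)$ is group $g$, while $\Pi_l(2g)$ has one row in each of the groups $g,g+1$.

Call a vector $v=(v_1,\dots,v_r)$ of positive integers *admissible* if the numbers $g_l=\lceil v_l/2\rceil$ satisfy
$$g_{l+1}\ge g_l+2\quad(l<r),\qquad g_r\le q-1.$$
There are $2^r\binom sr$ admissible vectors. Put $I(v)=\bigcup_l\Pi_l(v_l)$. Different pairs in this union meet different groups, and they occur in the order of $l$.

**Lemma 5.1.** *If $v$ is admissible, then $I=I(v)$ is feasible for $M$.*

**Proof.** We use (3.1). A complete group forming the $l$th pair meets the diagonal starting at column $2l-1$ in the denominator, and at column $2l-2$ or $2l-1$ in the numerator. By (5.1), its two contributions cancel.

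If the group of $u$ is disjoint from $I$, there is no other complete group, and an even number of elements of $I$ precede $u$. Hence $f_u(z^I)>0$.

Otherwise $u$ lies in group $g$ or $g+1$, where $v_l=2g$ for some $l$. The numerator then has one further complete group. It starts at column $2l-2$ or $2l-1$ and contributes $(-1)^{l-1}$.

- If $l$ is odd, the pair is $\{2g,2g+1\}$ and $u\in\{2g-1,2g+2\}$. An even number of elements of $I$ precede $u$.
- If $l$ is even, the pair is $\{2g-1,2g+2\}$ and $u\in\{2g,2g+1\}$. An odd number of elements of $I$ precede $u$.

In both cases $f_u(z^I)>0$. ∎

Let $o_l(v)$ be the number of odd entries among $v_1,\dots,v_{l-1}$.

**Lemma 5.2.** *Let $v,v'$ be admissible, where $v'$ is obtained by increasing $v_l$ by 1. Then $z^{I(v)}$ and $z^{I(v')}$ are adjacent, and $z_1^{I(v')}-z_1^{I(v)}$ has the sign $(-1)^{o_l(v)}$.*

**Proof.** Write $I=I(v)$, and let $u$ be the row in place $v_l$ of the $l$th ordering. The two feasible sets have exactly $I\setminus\{u\}$ in common, so the points are adjacent. If $u$ is the $t$th smallest element of $I$, Cramer's rule gives
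$$z_1^{I(v')}-z_1^{I}=f_u\bigl(z^{I(v')}\bigr)\,(-1)^{t-1}\,\frac{\det M_{I\setminus\{u\}}[2,d]}{\det M_I[1,d]} .$$
The first factor is positive.

Consider a complete group forming the $j$th pair, $j\ne l$. In the denominator it starts at column $2j-1$. In the numerator it starts at column $2j-1$ if $j>l$, and at column $2j$ if $j<l$. By (5.1), these groups together contribute $(-1)^{o_l(v)}$.

It remains to consider the $l$th pair and the factor $(-1)^{t-1}$. If $v_l$ is even, the pair is not a complete group and $t=2l-1$. If $v_l$ is odd, the pair contributes $(-1)^{l-1}$ to the denominator, while $t=2l-1$ for odd $l$ and $t=2l$ for even $l$. In every case the combined sign is positive. ∎

**Lemma 5.3.** *The admissible vectors can be listed so that each step changes a single entry $v_l$, by the amount $(-1)^{o_l(v)}$.*

**Proof.** Let $\gamma_l=q-1-2(r-l)$, the largest possible value of $g_l$. For $1\le g\le\gamma_l$ we construct a list $\mathcal L(l,g)$ of all tails $(v_l,\dots,v_r)$ which obey the conditions of admissibility and have $g_l\ge g$. The list will obey the step rule, with odd entries counted within the tail. It will end at $(2\gamma_l,\dots,2\gamma_r)$, whatever the value of $g$.

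Let $\mathcal L(r+1,\cdot)$ consist of the empty tail, and proceed downward in $l$. For $c=g,\dots,\gamma_l$ in turn, write

(a) the list $\mathcal L(l+1,c+2)$ in reverse, prefixing each term by $v_l=2c-1$;

(b) the same list in its own order, prefixing each term by $v_l=2c$.

Within (a), the reversal of the steps matches the additional odd entry. Within (b), the rule is inherited. Between (a) and (b), the remaining entries form the first term of $\mathcal L(l+1,c+2)$ on both sides. Between (b) and the next (a), they form the common last term of $\mathcal L(l+1,c+2)$ and $\mathcal L(l+1,c+3)$. At both junctions only $v_l$ changes, and it increases by 1. The last term is as claimed, and $\mathcal L(1,1)$ is the required list. ∎

**Proof of Theorem 1.5.** Take $r,s$ as in Lemma 2.2. Lemmas 5.1–5.3 give a region of dimension $2r$, defined by at most $n-3$ inequalities, with a path through $2^r\binom sr$ nondegenerate extreme points along which $z_1$ strictly increases. Add the inequality $\sum_if_i(z)\le K$. For large $K$ this bounds the region and does not touch the path.

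If $d$ is odd, use the doubling step of Klee and Minty [6]. Choose $\varepsilon>0$ so that $|\varepsilon z_1|<\frac13$ on the region, and adjoin a variable $u$ with
$$\varepsilon z_1\le u\le1-\varepsilon z_1.$$
Follow the path on the lower facet, cross to the upper facet, and follow the path backward there. The new path has twice as many points, and $u$ strictly increases along it.

Add redundant inequalities until there are $n$, and perturb the data slightly to make the whole problem nondegenerate. The path survives, since it is described by strict inequalities. Any $k$ criteria sufficiently close to the increasing objective also increase at every step; they may be chosen linearly independent if $k\le d$. Lemma 2.2 gives the stated number of points. ∎

## 6. Conclusion

When $n/d^2\to\infty$, McMullen's bound is asymptotically the worst case for an improving path in Phase 2, even if efficiency is tested after every pivot. If also $k/\sqrt d\to\infty$, it is asymptotically the worst case for the output of Phase 3.

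Several questions remain open. We have not shown that the order $\sqrt d$ in Corollary 1.3 is necessary. For large fixed $k$, the base of exponential growth is located only between $1.553$ and $1.612$, and for $k\le4$ Theorem 1.4 does not improve on $2^{n/2}$. Finally, Theorem 1.5 provides one permissible sequence of improving pivots; we do not claim that a particular rule for choosing the entering variable follows it.
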